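# Sub-Model Delivery in User-Centric Split Federated Learning: Optimal Worst-Case Downlink Latency at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In user-centric split federated learning (UCSFL) over a cell-free network, each user downloads the front layers of the average of the models held by its own cluster of access points (APs). If these sub-models are sent as independent streams, the downlink latency grows linearly with the number of users. This paper determines how far that latency can be reduced, assuming ideal backhaul, global channel knowledge, and long, finely quantized models with arbitrary entries. Consider $M$ APs with $N$ antennas in total and sub-model sizes $d_1\ge d_2\ge\cdots$. For almost every static channel, the minimum normalized latency at high signal-to-noise ratio (SNR), under the worst AP clustering, is

$$\max\Big\{d_1,\ \frac1N\sum_{u\le N+M-1}d_u\Big\}.$$

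Only the $N+M-1$ largest sub-models matter, and the value is the same for every common cluster size from $1$ to $M-1$. The scheme extends the degrees-of-freedom theorem for compound broadcast channels from independent messages to linearly dependent demands. Under independent Rayleigh fading with a common split point, its rate is within $O(\log\log\mathrm{SNR})$ of the worst-case optimum, uniformly in the number of users.

## I. Introduction

Training at the wireless edge is limited by the computing power of user equipments (UEs) and by the cost of exchanging models. Split federated learning eases the first limitation by leaving only the front layers on each UE. Cell-free multiple-input multiple-output (MIMO) networks ease the second by letting many APs transmit jointly.

The UCSFL framework of Wang *et al.* [1] combines the two. Each AP averages the models of its UEs, and each UE receives the front layers of the average over its own AP cluster. The authors of [1] weigh training latency against cluster size, and they serve the downlink with one beam and one independent stream per UE. However, all these sub-models are linear combinations of only $M$ AP aggregates.

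One line of research treats users who want identical data. In [2], upper bounds were derived for the compound broadcast channel, which is equivalent to multigroup multicast. The works in [3], [4] used real interference alignment [5] to send $G$ independent messages to arbitrarily large finite groups, with $N/(N+G-1)$ degrees of freedom (DoF) per message. In UCSFL, $G$ is the number of distinct clusters, which can be exponential in $M$.

A second line treats users who want functions of the data. Linear computation broadcast over a noiseless link was studied in [6], [7], and [8] designed linear precoders for a wireless version under a mean-squared-error criterion. For separate transmitters, [9] found the DoF of compute-and-forward when the decoded combinations can be chosen freely. Prescribed sums were considered in [10] for chains of overlapping clusters and in [11] for two transmitters and two receivers.

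To our knowledge, these works leave open the cost of sending many prescribed, linearly dependent combinations from a multi-antenna transmitter. Our contributions are as follows.

- We show that $G$ in the result of [3], [4] can be replaced by the rank $r\le M$ of the demands, for almost every static channel and in the limit of fine quantization.
- We allow a different split point for every UE and prove a converse that applies to all coding schemes. In the same limit, this determines the worst-case high-SNR latency.
- For Rayleigh fading and a common split point, we obtain finite-SNR bounds whose constants do not depend on the number of UEs.

Several tools are borrowed. Monomial modulation comes from [5], and decoding integer combinations under a common linear code from [9]. Re-evaluating decoded coefficients at other channel gains appears in [12]. Our cancellation by parity checks is inspired by coded private information retrieval [13], and a link between such retrieval and alignment was observed in [14]. Matching fading states is due to [15], and the converse follows the method of [2], [3]. The new ingredients are the code of Lemma 2 and the per-UE changes of variables that realize it on the actual channel.

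Section II gives the model, and Section III states the results. Section IV constructs the scheme, Section V discusses examples, and Section VI concludes. The theorems are proved in the Appendix.

## II. System Model

### A. Downlink Transmission

There are $U$ single-antenna UEs and $M$ APs with $N$ antennas in total. In [1], $N=MA$ with $A$ antennas per AP, but our proofs allow any $N\ge1$. UE $u$ receives

$$y_u[t]=\mathbf h_u[t]\mathbf x[t]+z_u[t],$$

where $\mathbf h_u[t]\in\mathbb C^{1\times N}$ and the noises are independent $\mathcal{CN}(0,1)$ variables. Each antenna has average power at most $P$. Logarithms are to base 2.

In the *static* model, the channels do not depend on $t$, and "almost every" refers to Lebesgue measure on $\mathbb C^{U\times N}$. In the *fading* model, the channel entries are circularly symmetric Gaussian and independent across UEs, antennas and time. Their variances are constant in time and lie in $[L_-,L_+]\subset(0,\infty)$.

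### B. Sub-Models after Two-Level Aggregation

The cluster of UE $u$ is described by a nonzero row vector $\mathbf b_u=(b_{1,u},\dots,b_{M,u})\in\{0,1\}^M$, whose weight $C_u$ is the cluster size. The list of these vectors is the *association*, and $r$ denotes its rank over $\mathbb Q$.

Let $\mathbf w_m$ be the aggregate of AP $m$, with parameters listed layer by layer. UE $u$ needs

$$F_u=\text{the first }\kappa d_u\text{ entries of }\sum_m b_{m,u}\mathbf w_m,$$

which it then divides by $C_u$. The positive integers $d_1\ge\dots\ge d_U$ are set by the split points, and $\kappa$ scales the model length. We put $d_u=0$ for $u>U$.

*Assumption 1:* The backhaul is ideal. The central processing unit (CPU) knows all aggregates and may use every antenna for every UE.

*Assumption 2:* All nodes know the association, the split points, and the present and past channels.

*Assumption 3:* The entries of the aggregates are arbitrary integers in $\{0,\dots,2^q-1\}$, and the UEs have no side information about them.

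A sum of aggregates can need $\log M$ extra bits per entry. We write $\theta=(\log M)/q$ for this relative overhead, which vanishes as $q\to\infty$.

## III. Minimum Downlink Latency for UCSFL: Problem Formulation

### A. Downlink Latency

A code maps the aggregates to $\ell$ channel inputs, and each UE estimates $F_u$ from its outputs. The error probability is maximized over the aggregates. Let $T(P)$ be the infimum of $\limsup_{\kappa\to\infty}\ell/(q\kappa)$ over code sequences with vanishing error. With bandwidth $w$, the minimum latency is then asymptotically $q\kappa T(P)/w$. The normalized high-SNR latencies are

$$\underline\tau=\liminf_{P\to\infty}T(P)\log P,\qquad \overline\tau=\limsup_{P\to\infty}T(P)\log P.$$

Independent streams have sum rate at most $N\log P+O(1)$. The downlink of [1] therefore has normalized latency at least $\frac1N\sum_{u=1}^U d_u$, however its beams are chosen.

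### B. Main Results

Define

$$\Phi_r=\max\Big\{d_1,\ \frac1N\sum_{u=1}^{N+r-1}d_u\Big\}.$$

Call an association of rank $r$ *critical* if $U\ge N+r-1$, the vectors $\mathbf b_1,\dots,\mathbf b_r$ are linearly independent, and $\mathbf b_r=\dots=\mathbf b_{N+r-1}$. When all $d_u$ are equal, any association in which $N$ UEs share a cluster is critical after relabeling.

**Theorem 1.** *Under Assumptions 1–3, the following hold for almost every static channel.*

*(a) Every association of rank $r$ has $\overline\tau\le(1+\theta)\Phi_r$.*

*(b) Every association has $\underline\tau\ge d_1$. Every critical association of rank $r$ has $\underline\tau\ge(1-\theta)\Phi_r$.*

*(c) For each $1\le C\le M-1$, some association with all $C_u=C$ has $\underline\tau\ge(1-\theta)\Phi_M$.*

*Proof:* See Appendices A and B. ∎

Since $\Phi_r\le\Phi_M$, the worst-case latency tends to $\Phi_M$ as $q\to\infty$, for each of these cluster sizes. The SNR needed to approach this value may depend on $U$. Fading removes that dependence.

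**Theorem 2.** *Consider the fading model under Assumptions 1–3, with all $d_u=1$. There is a constant $\gamma=\gamma(M,N,L_-,L_+)$ such that, for all $U$, $q$ and $P\ge4$, every association of rank $r$ satisfies*

$$\frac{1+\theta}{T(P)}\ge\frac{N}{N+r-1}\log P-\gamma\log\log P.\tag{1}$$

*If $N$ UEs share a cluster, then also*

$$\frac{1-\theta}{T(P)}\le\frac{N}{N+r-1}\log P+\gamma.\tag{2}$$

*Proof:* See Appendices B and C. ∎

## IV. Aligned Sub-Model Delivery: Proposed Scheme

We first divide the demands among short frames. We then construct a frame for channels that vary in a prescribed way. Finally, we emulate this variation on a static channel.

### A. Problem Splitting

Let $\mathbf B_0$ consist of $r$ independent association vectors, and write $\mathbf b_u=\mathbf c_u\mathbf B_0$ with $\mathbf c_u\in\mathbb Q^{1\times r}\setminus\{0\}$. If $\mathbf W$ is a block of symbols with one row per aggregate, then UE $u$ needs $\mathbf c_u\mathbf S$, where $\mathbf S=\mathbf B_0\mathbf W$.

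Put $d^*=d_{N+r-1}$. The first $\kappa d^*$ entries form the *common part*, which is delivered to all UEs as linear combinations. Any further entries of $F_u$ are computed at the CPU and sent as private data.

For a set $J$ of at most $N$ UEs, let

$$k=N-|J|,\qquad n=k+r-1.$$

A *frame of type $J$* lasts $n$ slots. It gives every UE $k$ symbols of its combination, and it gives each UE in $J$ another $r-1$ private symbols.

**Lemma 1.** *If $r\ge2$ and $U\ge N$, there are weights $f_J\ge0$ such that*

$$\sum_J f_J(N-|J|)=d^*,\qquad (r-1)\sum_{J\ni u}f_J\ge d_u-d^*\quad\text{for all }u,$$

*and the total length $\sum_J f_J(N-|J|+r-1)$ equals $\Phi_r$.*

*Proof:* Let $\Delta=\Phi_r-d^*$, which is positive because $r\ge2$ and $d_1>0$. The numbers $\phi_u=(d_u-d^*)^+/\Delta$ lie in $[0,1]$, and

$$\sum_u\phi_u\le\frac{N\Phi_r-(N+r-1)d^*}{\Delta}=N-\frac{(r-1)d^*}{\Delta}.$$

Increase them within $[0,1]$ until equality holds. The polytope $\{\phi\in[0,1]^U:\sum_u\phi_u\le N\}$ has 0/1 vertices. Hence there is a random set $J$ with $|J|\le N$ and $\Pr(u\in J)=\phi_u$. The weights $f_J=\Delta\Pr(J)/(r-1)$ satisfy both displayed conditions, and their total length is $d^*+\Delta=\Phi_r$. ∎

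### B. A Frame for Prescribed Channels

Label the $N$ signal coordinates by $0,\dots,k-1$ and, separately, by the UEs in $J$. Let $\mathbf e_0$ be the unit column for coordinate $0$. Choose distinct real nodes $\alpha_1,\dots,\alpha_n$ that avoid the roots of all the polynomials

$$c_u(\alpha)=\sum_{a=0}^{r-1}c_{u,a}\alpha^a,$$

and put $\boldsymbol\pi_t=(1,\alpha_t,\dots,\alpha_t^{k-1})$.

**Lemma 2.** *There are invertible $N\times N$ matrices $\boldsymbol\Gamma_{u,t}$, and a linear map from the data $\mathbf S\in\mathbb C^{r\times k}$ and $\mathbf s_v\in\mathbb C^{r-1}$ ($v\in J$) to vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb C^N$, such that:*

*(i) for every $u\notin J$,*

$$\sum_{t=1}^n\boldsymbol\Gamma_{u,t}\mathbf x_t\boldsymbol\pi_t=\mathbf e_0\,\mathbf c_u\mathbf S;\tag{3}$$

*(ii) for every $v\in J$, the coordinates $x_{1,v},\dots,x_{n,v}$ determine $\mathbf c_v\mathbf S$ and $\mathbf s_v$.*

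*All coefficients are rational if the nodes are rational.*

*Proof:* If $k=0$, send the private symbols directly and take $\boldsymbol\Gamma_{u,t}=\mathbf I$. Assume $k\ge1$.

For a coordinate $i$, define the moments $\mu_{i,e}=\sum_t\alpha_t^e x_{t,i}$. By invertibility of the Vandermonde matrix, the moments with $0\le e<n$ can be prescribed freely. They determine the sequence $(x_{t,i})_t$, and hence all its higher moments.

For $v\in J$, let the first $k$ moments be $\mathbf c_v\mathbf S$ and the other $r-1$ be $\mathbf s_v$. This gives (ii). For $1\le i<k$, set the first $k$ moments to zero. Thus

$$\sum_t x_{t,v}\boldsymbol\pi_t=\mathbf c_v\mathbf S,\qquad \sum_t x_{t,i}\boldsymbol\pi_t=\mathbf 0.\tag{4}$$

Let $\mathbf x'$ denote coordinates $0,\dots,k-1$ of $\mathbf x$. Define the $r\times k$ matrix $\mathbf E(\alpha)$ by

$$E_{a,0}=\alpha^a,\qquad E_{a,i}=(a+1)^i\alpha^{a+k-i}\qquad(0\le a<r,\ 1\le i<k).$$

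We choose the remaining moments so that

$$\sum_t\mathbf E(\alpha_t)\mathbf x'_t\boldsymbol\pi_t=\mathbf S.\tag{5}$$

With $e=a+j$, entry $(a,j)$ of (5) reads

$$\mu_{0,e}+\sum_{i=1}^{k-1}(a+1)^i\mu_{i,e+k-i}=S_{a,j}.\tag{6}$$

Solve these equations one antidiagonal at a time, for $e=0,\dots,n-1$. At stage $e$, the terms with $i>e$ vanish. The terms with $1\le i\le e-r+1$ are already known, because the free moments of coordinate $i$ are fixed at stages $i,\dots,i+r-2$. The new unknowns are therefore $\mu_{0,e}$ and the $\mu_{i,e+k-i}$ with

$$\max\{1,e-r+2\}\le i\le\min\{e,k-1\}.$$

Their number is $1+\min\{e,k-1\}-\max\{0,e-r+1\}$, which is also the number of entries on antidiagonal $e$.

The coefficient matrix is a square submatrix of $[(a+1)^i]_{a,i\ge0}$. By Descartes' rule of signs, a nonzero real polynomial with $s$ terms has fewer than $s$ positive roots. The submatrix is therefore nonsingular, and (5) can be met.

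Finally, let $\boldsymbol\Gamma_u(\alpha)$ map $\mathbf x$ to the vector with entries

$$\begin{cases}\mathbf c_u\mathbf E(\alpha)\mathbf x'&\text{in coordinate }0,\\ x_i&\text{in coordinate }i,\ 1\le i<k,\\ x_v-\mathbf c_v\mathbf E(\alpha)\mathbf x'&\text{in coordinate }v\in J.\end{cases}$$

Its determinant is $c_u(\alpha)$, so $\boldsymbol\Gamma_{u,t}=\boldsymbol\Gamma_u(\alpha_t)$ is invertible. Equations (4) and (5) give (3) row by row. ∎

If the channel of UE $u$ in slot $t$ were $\boldsymbol\zeta_u\boldsymbol\Gamma_{u,t}$ for some row vector $\boldsymbol\zeta_u$, then (3) would give it $\zeta_{u,0}\mathbf c_u\mathbf S$ without interference. This requirement involves each UE separately, which is why the frame length does not depend on $U$.

### C. Emulation on a Static Channel

We use Kleinbock's theorem [16, Theorem 1.1]. Let $\mathbf f=(f_1,\dots,f_m)$ be complex analytic on $\mathbb C^\nu$, with $1,f_1,\dots,f_m$ linearly independent over $\mathbb R$. Then, for almost every $\mathbf g$ and every $\omega>(m-1)/2$, the inequality $|\mathbf f(\mathbf g)\cdot\mathbf a+a_0|\le\|\mathbf a\|_\infty^{-\omega}$ has finitely many integer solutions with $\mathbf a\ne0$.

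Let $K_D=\binom{D+\nu}{\nu}$ be the number of monomials of degree at most $D$ in $\nu$ variables. Apply the theorem to the nonconstant monomials, and discard the null set of zeros of nonzero integer polynomials. For almost every $\mathbf g$ and every $D$, there is then a constant $c>0$ such that

$$|R(\mathbf g)|\ge c\,Q^{-K_D/2}\tag{7}$$

for every nonzero integer polynomial $R$ of degree at most $D$ whose coefficients have modulus at most $Q$.

**Lemma 3.** *Let $|J|<U$ and $\nu=N(U-|J|)$. For almost every static channel and every fixed $D$, put $Q=P^{1/(K_{D+1}+3)}$. Then $K_D$ frames of type $J$, with integer data of modulus at most $MQ$, can be delivered together in $n$ channel uses. Each UE decodes correctly whenever its $n$ noise samples have modulus below a threshold that tends to infinity with $P$.*

*Proof:* Implied constants here are independent of $P$ and of the data. Use Lemma 2 with rational nodes.

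Let $\mathbf G$ be the inverse of the matrix whose rows are the first $k$ unit vectors and the $\mathbf h_v$, $v\in J$. This inverse exists almost everywhere. After precoding by $\mathbf G$, UE $v\in J$ sees only coordinate $v$, and UE $u\notin J$ has channel $\mathbf g_u=\mathbf h_u\mathbf G$. By Fubini's theorem, $\mathbf g=(\mathbf g_u)_{u\notin J}\in\mathbb C^\nu$ satisfies (7) for almost every channel.

Introduce indeterminates $\boldsymbol\zeta=(\boldsymbol\zeta_u)_{u\notin J}$ and the invertible linear substitutions

$$\sigma_t\boldsymbol\zeta=(\boldsymbol\zeta_u\boldsymbol\Gamma_{u,t})_{u\notin J}.$$

Attach one frame to each monomial of degree at most $D$. Summing over the frames gives polynomials $\mathbf S(\boldsymbol\zeta)$ and $\mathbf x_t(\boldsymbol\zeta)$, which still satisfy (3). In slot $t$, transmit

$$\rho\,\mathbf G\,\mathbf x_t(\sigma_t^{-1}\mathbf g),$$

where $\rho=\Theta(\sqrt P/Q)$ is chosen to meet the power constraint. Each UE receives $\rho R_{u,t}(\mathbf g)$ plus noise, where

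$$R_{u,t}(\boldsymbol\zeta)=\begin{cases}\boldsymbol\zeta_u\,\mathbf x_t(\sigma_t^{-1}\boldsymbol\zeta),&u\notin J,\\ x_{t,u}(\sigma_t^{-1}\boldsymbol\zeta),&u\in J.\end{cases}$$

Linear substitutions preserve total degree, so these polynomials have degree at most $D+1$. Their coefficients are rationals of size $O(Q)$ with a fixed denominator. By (7), distinct such polynomials produce received points at distance

$$\Omega\big(\sqrt P\,Q^{-1-K_{D+1}/2}\big)=\Omega(\sqrt Q).$$

If the noise is below half this distance, the UE recovers the whole polynomial $R_{u,t}$. It then substitutes $\sigma_t\boldsymbol\zeta$ for $\boldsymbol\zeta$. A UE in $J$ obtains $x_{t,u}(\boldsymbol\zeta)$ and applies Lemma 2(ii). Any other UE computes

$$\sum_tR_{u,t}(\sigma_t\boldsymbol\zeta)\boldsymbol\pi_t=\boldsymbol\zeta_u\sum_t\boldsymbol\Gamma_{u,t}\mathbf x_t(\boldsymbol\zeta)\boldsymbol\pi_t=\zeta_{u,0}\,\mathbf c_u\mathbf S(\boldsymbol\zeta).$$

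The coefficients of this polynomial are its demands from all $K_D$ frames. ∎

## V. Examples and Discussion

### A. Parameters and Setup

We evaluate the high-SNR formulas in the limit $\theta\to0$, with $M=10$ and $A=2$, so that $N=20$. Each of the 252 clusters of size five is used by 20 UEs, and all $d_u=1$.

| Delivery method | Normalized latency |
|---|---|
| Independent streams, as in [1] | at least 252 |
| One message per distinct cluster [3], [4] | 13.55 |
| Multicasting all ten aggregates | 10 |
| Any scheme in which each UE decodes its five aggregates | at least 5 |
| Theorem 1, optimal for this association | 1.45 |

### B. Results and Discussion

When $N=MA$ and $\theta\to0$, Theorem 1 places the optimum between $d_1$ and $(1+1/A)d_1$ for every association and every $U$. Enlarging the clusters thus costs at most a factor $1+1/A$ on the high-SNR downlink. For equal sub-model sizes, the gain over independent streams is at least $U/(N+M-1)$.

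Shallow splits can add no latency at all. In [1, Table I], the VGG16 sub-models ending at blocks two and three have sizes 0.261 Mb and 1.741 Mb. Since $18\cdot1.741+11\cdot0.261<20\cdot1.741$, the network above can serve 18 UEs split at block three, together with any number of UEs split earlier, in the time of one block-three download.

The results have the following limits.

- They concern the downlink only. For $U\le N+M-1$, which includes the four-UE simulations of [1], time-shared zero forcing already attains the worst-case value.
- The constructions are asymptotic. The static scheme needs an SNR that grows with $U$, and the fading scheme needs a model length that grows with $U$.
- The converse does not cover schemes that exploit correlation between aggregates or across training rounds.
- For noncritical associations with $\Phi_r>d_1$, we give bounds but not the exact latency.

## VI. Conclusion

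Two-level aggregation confines the sub-models of UCSFL to the span of at most $M$ aggregates. With ideal backhaul, global channel knowledge and fine quantization, the worst-case high-SNR downlink latency therefore depends only on the $N+M-1$ largest sub-models. Attaining this latency with short codes, and finding the optimum for every individual association, remain open.

## Appendix

### A. Proof of Theorem 1(a)

We first construct an outer code that respects sums.

**Lemma 4.** *Let $p\ge2M$ be prime, and let $\delta>0$ satisfy $3\delta+1/\log p<1$. Put*

$$\lambda=\frac{(1+\theta)q\kappa}{(1-3\delta-1/\log p)\log\lfloor p/M\rfloor}.\tag{8}$$

*As $\kappa\to\infty$, strings of $\kappa d$ parameters can be encoded as words of length $(1+o(1))\lambda d$ over $\{0,\dots,p-1\}$ with the following property. The entrywise sum of at most $M$ strings can be recovered from the integer sum of their words, even if a fraction $\delta$ of the positions is wrong.*

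*Proof:* Read a string as one integer in base $M2^q$. Adding at most $M$ such integers causes no carries, so their sum determines the entrywise sum of the strings.

Rewrite each integer in base $\lfloor p/M\rfloor$. Digitwise sums are less than $p$, so their residues modulo $p$ determine the sum of the integers.

Encode the digits with one linear code over $\mathbb F_p$ of relative distance $3\delta$. By the Gilbert–Varshamov bound, its rate can be at least $1-3\delta-1/\log p-o(1)$. Modulo $p$, the sum of the words is the codeword of the digitwise sum, and a fraction $\delta$ of errors can be corrected. ∎

If $r=1$, multicasting the single sum proves the claim. Let $r\ge2$. If $U\le N$, add fictitious UEs with $d_u=0$ and cluster $\mathbf b_1$ until $U>N$. By Fubini's theorem, for almost every original channel their channels can be chosen so that Lemma 3 applies to every $J$.

Fix $D$ and $\delta\in(0,1/3)$, and let $P$ be large. Lemma 3 uses a number of variables that depends on $J$. To make it equal to $NU$ for every type, append extra variables that all $\sigma_t$ leave fixed, and evaluate them at a point for which (7) still holds. Such a point exists for almost every channel, again by Fubini's theorem, and the proof of Lemma 3 is unchanged. All types now share the same $K_D$ and $Q$.

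Choose a prime $p\in[Q/2,Q]$. Apply Lemma 4 to the common part of each aggregate. For each private segment, apply it to that segment of each aggregate in the cluster, and let the CPU add the words. All resulting frame data are integers of modulus at most $MQ$.

For each $J$, apply Lemma 3 a total of $(1+o(1))\lambda f_J/K_D$ times. By Lemma 1, this delivers all required sums of words in $(1+o(1))\lambda\Phi_r/K_D$ channel uses.

For large $P$, the noise at a given UE exceeds the threshold of Lemma 3 with probability at most $\delta/2$ per application. These events are independent across applications and do not depend on the data. Each application carries a bounded number of symbols. By the law of large numbers, with probability tending to one every received word has at most a fraction $\delta$ of errors, and all UEs decode.

Since $\log p=\log P/(K_{D+1}+3)+O(1)$, equation (8) gives

$$\overline\tau\le\frac{1+\theta}{1-3\delta}\cdot\frac{K_{D+1}+3}{K_D}\,\Phi_r.$$

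Let $\delta\to0$ and $D\to\infty$, noting that $K_{D+1}/K_D\to1$ and $K_D\to\infty$. ∎

### B. Proofs of Theorem 1(b), Theorem 1(c), and (2)

Take the aggregate entries independent and uniform, and condition throughout on the channel sequence. Let $Y_u$ and $Z_u$ be the output and noise sequences of UE $u$, and let $h(\cdot)$ denote differential entropy.

At any one position, $j$ sums with linearly independent coefficient vectors have joint entropy at least $jq$. Indeed, once the entries outside an invertible $j\times j$ minor are fixed, the sums determine the remaining $j$ entries. In particular, $H(F_u)\ge q\kappa d_u$.

The power constraint and the inequality $1+ab\le(1+a)(1+b)$ give

$$h(Y_u)-h(Z_u)\le\ell\big[\log(1+NP)+\mathbb E\log(1+\|\mathbf h_u\|^2)\big].$$

Fano's inequality then yields, for $P\ge4$,

$$0\le h(Y_u|F_u)-h(Z_u)\le\ell(\log P+O(1))-q\kappa d_u+o(\kappa).\tag{9}$$

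Taking $u=1$ proves $\underline\tau\ge d_1$.

Now let the association be critical. Put $\mathcal V=\{1,\dots,N+r-1\}$ and $\mathcal S=\{r,\dots,N+r-1\}$. We have $H(F_1,\dots,F_r)\ge q\kappa\sum_{v\le r}d_v$ and $H(F_r)\le(1+\theta)q\kappa d_r$. For $u\in\mathcal S$, the demand $F_u$ is a prefix of $F_r$. Using Fano's inequality and dropping conditioning,

$$\begin{aligned}
q\kappa\Big(\sum_{v<r}d_v-\theta d_r\Big)-o(\kappa)
&\le I(F_1,\dots,F_{r-1};Y_{\mathcal V}\mid F_r)\\
&\le h(Y_{\mathcal V}|F_r)-h(Z_{\mathcal V})\\
&\le\sum_{u\in\mathcal S}\big[h(Y_u|F_u)-h(Z_u)\big]+\sum_{v<r}\big[h(Y_v|Y_{\mathcal S})-h(Z_v)\big].
\end{aligned}$$

The $N\times N$ channel matrix $\mathbf H_{\mathcal S}$ is invertible almost surely. Subtracting $\mathbf h_v\mathbf H_{\mathcal S}^{-1}\mathbf y_{\mathcal S}$ from $y_v$ in each slot leaves only noise. Each term of the last sum is therefore at most

$$\ell\,\mathbb E\log\big(1+\|\mathbf h_v\mathbf H_{\mathcal S}^{-1}\|^2\big)=O(\ell).$$

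Applying (9) to the first sum gives

$$(1-\theta)q\kappa\sum_{u\in\mathcal V}d_u\le\ell(N\log P+O(1))+o(\kappa).\tag{10}$$

Together with $\underline\tau\ge d_1$, this proves (b).

Under fading, the expectations above are finite by Cramer's rule, since the logarithm of the modulus of a nonzero polynomial is integrable under a Gaussian law. Their integrands are nonnegative. The joint density of the channels in $\mathcal V$ is at most $(L_+/L_-)^{N(N+r-1)}$ times the density with all variances equal to $L_+$. Hence the $O(1)$ in (10) depends only on $M,N,L_\pm$, which proves (2).

For (c), the case $U\le N$ follows from $\Phi_M=d_1$. Otherwise put $r=\min\{M,U-N+1\}$, so that $\Phi_r=\Phi_M$. For $1\le C\le M-1$, the binary vectors of weight $C$ span $\mathbb Q^M$: their differences span the vectors with coordinate sum zero, and their own coordinate sum is nonzero. Choose $r$ independent ones as $\mathbf b_1,\dots,\mathbf b_r$, and set $\mathbf b_u=\mathbf b_r$ for $u>r$. This association is critical, so (b) applies. ∎

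### C. Proof of (1)

All implied constants here depend only on $M,N,L_\pm$. This is possible because, for given $M$, there are finitely many possible sets $\{\mathbf c_u\}$, whatever the value of $U$. We may assume that $P$ exceeds such a constant, since otherwise (1) is trivial for large $\gamma$. Put $\epsilon=1/\log P$.

*Step 1: Nearby nodes.* Use Lemma 2 with $J=\emptyset$, so that $k=N$ and $n=N+r-1$. Fix a real $\alpha$ with $c_u(\alpha)\ne0$ for all $u$, and take $\alpha_t=\alpha+t\epsilon$. Then

$$\boldsymbol\Gamma_u(\alpha)^{-1}\boldsymbol\Gamma_{u,t}=\mathbf I+O(\epsilon).\tag{11}$$

Each higher moment in (6) is a combination of the first $n$ moments with bounded coefficients, as one sees by reducing powers of $z$ modulo $\prod_t(z-\alpha_t)$. The moments found in Lemma 2 are therefore $O(\|\mathbf S\|)$. Lagrange interpolation then gives

$$\|\mathbf x_t\|=O(\epsilon^{1-n}\|\mathbf S\|).\tag{12}$$

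*Step 2: One coupling per UE.* Draw $\boldsymbol\xi_u$ from the channel law of UE $u$, and put $\boldsymbol\zeta_u=\boldsymbol\xi_u\boldsymbol\Gamma_u(\alpha)^{-1}$. By (11), the Gaussian law of $\boldsymbol\zeta_u\boldsymbol\Gamma_{u,t}$ has relative entropy $O(\epsilon^2)$ with respect to the channel law. By Pinsker's inequality, their total variation distance is $O(\epsilon)$.

Maximal coupling, applied for each $t$, gives vectors $\tilde{\mathbf h}_{u,1},\dots,\tilde{\mathbf h}_{u,n}$, each with exactly the channel law, such that

$$\tilde{\mathbf h}_{u,t}=\boldsymbol\zeta_u\boldsymbol\Gamma_{u,t}\ \text{ for all }t,\qquad|\zeta_{u,0}|\ge\epsilon\tag{13}$$

holds with probability $1-O(\epsilon)$. The second condition uses that $\zeta_{u,0}=\xi_{u,0}/c_u(\alpha)$ is Gaussian with variance bounded below.

Do this independently for all UEs. Each resulting matrix $\tilde{\mathbf H}_t$ has exactly the law of the network channel. We will never need (13) to hold for all UEs in the same frame.

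*Step 3: Matching to actual channels.* For each of $\Lambda$ frames, draw an independent copy of this construction, known to all nodes. Partition $\mathbb C^{U\times N}$ into finitely many cells. One exceptional cell has probability at most $\epsilon$, and the others have Euclidean diameter at most $1/\sqrt{NP}$.

At each time, send the first unsent frame slot whose matrix $\tilde{\mathbf H}_t$ lies in the same cell as the current channel. Stay silent if there is none. By the law of large numbers, all slots are sent within $(1+\epsilon)n\Lambda$ channel uses, with probability tending to one as $\Lambda\to\infty$. If every antenna has amplitude at most $\sqrt P$, the mismatch within a nonexceptional cell changes a received sample by at most 1.

*Step 4: Decoding.* Encode the aggregates by Lemma 4. Use both the real and imaginary parts of $\mathbf W$, so that a frame carries $2N$ symbols of each word, and transmit $\rho\mathbf x_t$.

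Call a frame *good for $u$* if (13) holds, none of its matrices lies in the exceptional cell, and its $n$ noise samples at UE $u$ have modulus at most $1/\epsilon$. The schedule is independent of the noise, so we may attach independent noise samples to the frame slots in advance. Frames are then independently good for $u$, each with probability $1-O(\epsilon)$. In a good frame, (3) gives

$$\sum_t y_{u,t}\boldsymbol\pi_t=\rho\,\zeta_{u,0}\,\mathbf b_u\mathbf W+O(1/\epsilon).$$

The entries of $\mathbf b_u\mathbf W$ are Gaussian integers. Dividing by $\rho\zeta_{u,0}$ and rounding recovers them for a suitable $\rho=\Theta(\epsilon^{-2})$. By (12), the amplitude constraint holds for a suitable prime $p=\Theta(\epsilon^{n+1}\sqrt P)$.

Take $\delta$ to be a sufficiently large constant multiple of $\epsilon$. For each fixed $U$, with probability tending to one as $\kappa\to\infty$, no UE has more than a fraction $\delta$ of bad frames, and all UEs decode. This event and the completion event of Step 3 do not depend on the data. The random draws of Step 3 can therefore be fixed to give a deterministic code.

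The scheme needs $\Lambda=(1+o(1))\lambda/(2N)$ frames. Since $1/\log p=O(\epsilon)$, equation (8) yields

$$\frac{1+\theta}{T(P)}\ge\frac{2N}{n}\big(1-O(\epsilon)\big)\log\lfloor p/M\rfloor=\frac{N}{N+r-1}\log P-O(\log\log P).\qquad∎$$
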